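# Regularized Submodular Maximization over a Partition Matroid in One Pass with Single-Exponential Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of $f-c$ in one pass over an arbitrarily ordered stream, where $f$ is nonnegative, monotone and submodular and $c$ is nonnegative and modular. The constraint is a partition matroid with $\ell$ parts and rank $k$. For every $r\in(0,1]$ and every fixed $\varepsilon>0$, we give a deterministic bicriteria $(r/(1+r)-\varepsilon,\,r)$-approximation that uses $2^{O(\ell)}k\log(2k)$ words of memory. At $r=2/3$, this raises the known pair $(1/3,2/3)$ to $(2/5,2/3)$ and removes an unbounded buffer. At $r=1$, it lowers the memory that suffices for ratio $1/2-\varepsilon$ over a partition matroid from $k^{O(k)}$ to $2^{O(k)}$. For algorithms that query only stored elements, we show that no larger first coefficient is possible with memory sublinear in the stream length, and that coefficients sufficiently close to $1/2$ require memory $2^{\Omega(\ell)}$.

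**Key words:** submodular optimization; regularized objective; partition matroid; streaming algorithms; memory complexity

## 1 Introduction

Submodular functions describe utilities with diminishing returns. With random access to the input, a monotone submodular function can be maximized within a factor $1-1/\mathrm e$ under a cardinality constraint [1] or a matroid constraint [2].

In the regularized model, a modular cost $c$ is subtracted from the revenue $f$, and the two terms are approximated separately. Following Ref. [3], an algorithm is a bicriteria $(\rho_1,\rho_2)$-approximation if its output $S$ is feasible and

$$f(S)-c(S)\ge\rho_1 f(O)-\rho_2\,c(O),\tag{1}$$

where $O$ is an optimal solution.

Our setting is a stream of $n$ elements that is read once. Each element belongs to one of $\ell$ parts, each part has a quota, and the quotas sum to $k$. Gong et al. [4] state a $(1/3-\varepsilon,2/3)$-approximation for this problem. Their algorithm keeps a buffer for which no size bound is given. Some price in memory is unavoidable when $\ell$ is large: even for $c=0$, no algorithm with $k\,\mathrm{polylog}(n)$ bits beats $0.3178\ldots$ by a constant [5].

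We determine the best coefficient attainable with memory independent of $n$, and we attain it with memory single-exponential in $\ell$.

- **Algorithm (Theorem 1).** For nonnegative monotone submodular $f$, nonnegative modular $c$, and $r\in(0,1]$, one deterministic pass gives a $(r/(1+r)-\varepsilon,\,r)$-approximation in $2^{O(\ell/\varepsilon^{15})}k\log(2k)$ words. This includes the pairs $(2/5-\varepsilon,2/3)$ and $(1/2-\varepsilon,1)$.
- **Limits (Theorems 2 and 3).** Suppose that queries are confined to stored elements. A constant improvement of the first coefficient then requires storing $\Omega(n)$ elements. Moreover, there is a constant $\varepsilon_0>0$ such that the coefficient $1/2-\varepsilon_0$ requires storing $2^{\Omega(\ell)}$ elements, even when $c=0$ and $k=\ell$.

Memory is the resource that we optimize. For fixed $\ell$ and $\varepsilon$, a randomized version of the algorithm also runs in polynomial time (Remark 1).

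Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 analyzes a threshold rule with prices. Section 5 builds the streaming algorithm from this rule. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

**Regularized setting.** Sviridenko et al. [6] obtained the offline pair $(1-1/\mathrm e,1)$ for matroids, and simpler algorithms followed [7, 8]. For a stream under a cardinality constraint, Kazemi et al. [9] obtained $\rho_1=(2r+1-\sqrt{4r^2+1})/2-\varepsilon$ with $\rho_2=r$. Nikolakaki et al. [10] also proved the case $r=1$. This coefficient is $1/3$ at $r=2/3$ and about $0.382$ at $r=1$. Gong et al. [4] combined the approach with the buffer of Ref. [11] to treat partition matroids.

**Streaming setting.** Without costs, the optimal ratio under a cardinality constraint is $1/2$ [12, 13]. For matroids and near-linear memory, Feldman et al. [14] reached $0.3178$. Hajiaghayi et al. [5] proved this optimal, already for partition matroids.

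The closest results allow more memory. Huang et al. [15] obtain $1/2-\varepsilon$ for any matroid in $O(k^{5k+1}\log(k/\varepsilon)/\varepsilon)$ space, querying only feasible sets. Feldman et al. [16] extend that ratio to matroid intersections. They ask whether exponential dependence on the rank is necessary, even for one partition matroid. In the element-store model of Ref. [15], Theorems 1 and 3 show that the dependence for a partition matroid is $2^{\Theta(k)}$ for every sufficiently small fixed $\varepsilon$. Unlike the algorithm of Ref. [15], ours is limited to partition matroids and queries infeasible sets.

**Borrowed ideas.** Thresholds and scale guessing come from Ref. [12], scaled costs from Refs. [9, 10], fractional selection from Ref. [14], and branching on properties of the optimum from Ref. [15]. Prices derived from a convex penalty are standard in online allocation [17]. Sparse mixed strategies are obtained by sampling, as in Ref. [18]. Our recursion saves a logarithm in the exponent in a manner reminiscent of divide-and-color [19]. The hard instances use the triangular pattern of Ref. [20], hidden elements as in Refs. [13, 15], and the truncated uncrossing argument of Balcan and Harvey [21].

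## 3 Preliminary

**(1) Utility**

Write $f(e|S)=f(S\cup\{e\})-f(S)$. The function $f:2^E\to\mathbf R_{\ge0}$ is monotone and submodular, so $f(e|S)$ is nonnegative and nonincreasing in $S$. The cost is $c(S)=\sum_{e\in S}c(e)$ with $c(e)\ge0$. We assume $f(\varnothing)=0$, since our guarantee for $f-f(\varnothing)$ implies the same guarantee for $f$.

The multilinear extension $F(\bar x)$ is the expected value of $f$ on a set that contains each $e$ independently with probability $\bar x_e$. It is concave along nonnegative directions [2].

**(2) Matroid**

The ground set is the disjoint union of $E_1,\dots,E_\ell$. The integer quotas $k_i\ge1$ are known in advance, and $k=\sum_ik_i$. A set $S$ is feasible if $|S\cap E_i|\le k_i$ for all $i$.

If $\bar x\in[0,1]^E$ respects the quotas, pipage rounding [2] finds a feasible $S$ in its support with

$$f(S)-c(S)\ge F(\bar x)-\sum_e\bar x_ec(e).$$

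The linear term does not affect the convexity on which that rounding relies.

**(3) Problem**

The elements arrive as $e_1,\dots,e_n$, each with its part and cost. The goal is to maximize $f(S)-c(S)$ over feasible sets. The value oracle may be queried on sets of stored elements, including the current one. A word of memory holds an element, a number, or a time stamp.

We use one sampling fact, which follows from symmetrization and Massart's lemma [22, Chapter 26]. Consider a finite family of functions into $[-P,P]$ that has at most $D$ distinct restrictions to any $s$ points. For $s$ independent samples from a distribution, the expected maximum deviation of a sample mean from its true mean is at most

$$2P\sqrt{2\ln(2D)/s}.\tag{2}$$

## 4 Threshold Greedy with Prices

Fix $r\in(0,1]$, and put $\alpha=1+r$ and $h=r/(1+r)$. Let $1/\varepsilon\ge4$ be an integer, and define

$$P=\varepsilon^{-2},\quad C=\varepsilon^{-3},\quad \gamma=\varepsilon^3,\quad R=\varepsilon^{-4},\quad \delta_j=\varepsilon^72^{-j},\quad m_0=3\ell,\quad m_{j+1}=\delta_jm_j.$$

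Let $J$ be the first index with $m_J\le\delta_0$. Put

$$\sigma=\frac{\varepsilon m_J}{R+1},\qquad \eta=\frac{\sigma}{3\ell}.$$

From $\delta_0<m_{J-1}\le3\ell\delta_0^{J-1}$ and $\delta_0\le1/16$ we get $2^J\le4(3\ell)^{1/4}$. Hence $1/\delta_J$, $1/m_J$, $1/\sigma$ and $1/\eta$ are polynomially bounded in $\ell/\varepsilon$.

A *run* of the algorithm works with a scaling of $f$ and $c$ under which $f(\{e\})\le\ell$ for every element that it sees. It also has positive integers $\omega_1,\dots,\omega_\ell$ with $\sum_i\omega_i\le2\ell$, which estimate how the optimal revenue is divided among the parts. Put $a_i=\omega_i/k_i$. Algorithm 3 will supply the scaling and $\omega$.

### 4.1 Algorithm description

**Picks.** A *pick* is a copy of an element, and an element may be picked many times. For a set $x$ of picks, activate each pick independently with probability $\eta$, and let $Z(x)$ be the set of elements with an active copy. Define

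$$G(x)=\mathbf E f(Z(x)),\qquad w_e(x)=\mathbf E f(e|Z(x)).$$

The function $G$ is monotone and submodular, and $w_e$ is nonincreasing.

A new pick of $e\in E_i$, added to $x$, has *gain* $\eta w_e(x)$, *cost* $\eta c(e)$, and *load* $\eta a_i$ in part $i$. Its gain is exactly the increase of $G$, and its gain and load sum to at most $\sigma$. Let $c(x)$ be the total cost and $L(x)\in\mathbf R^\ell$ the load vector. Put $U(x)=G(x)-\alpha c(x)$. Part $i$ is *closed* once its picks have total gain at least $\omega_i/\varepsilon$, and is *open* before that.

**Prices.** For $d\in\mathbf R^\ell$, let $\theta_i(d)=\min\{P,\,Cd_i^+/\omega_i\}$, where $d_i^+=\max\{d_i,0\}$. Let $\Psi\ge0$ be the convex function with $\Psi(0)=0$ and gradient $\theta$. For every vector $u\ge0$,

$$\langle\theta(d),u\rangle-\frac C2\sum_i\frac{u_i^2}{\omega_i}\ \le\ \Psi(d)-\Psi(d-u)\ \le\ \langle\theta(d),u\rangle.\tag{3}$$

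**Threads.** A *thread* $X$ consists of a set $x$ of picks, a clock $\tau(X)$, and a list of records. We also write $L(X)$ for $L(x)$. A *target* is a vector $z$ with $0\le z\le\omega$. It represents a guess of how much capacity the optimum has used so far. Algorithm 1 sets prices according to the excess of the thread's load over its target.

---

**Algorithm 1** Step$(X,z)$

1. Set $x'\leftarrow x$, and fix $\theta\leftarrow\theta(L(x)-z)$.
2. For $t=\tau(X),\tau(X)+1,\dots$, let $i$ be the part of $e_t$. If $i$ is open in $x$, then while
$$w_{e_t}(x')-\alpha c(e_t)>a_i(\theta_i+2C\sigma),$$
add a new pick of $e_t$ to $x'$.
3. Stop as soon as the gains and loads of the new picks sum to at least $\sigma$. The current time is the *completion time* $\nu$. If this never happens, $\nu=\infty$.

---

The *record* of the step is $(\theta,[\tau(X),\nu))$, and it *covers* the times in that interval. Every thread arises from the empty thread by three operations:

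- An *advance*, possible when $\nu<\infty$, appends the record, replaces $x$ by $x'$, and sets the clock to $\nu$.
- A *mark* appends the record and leaves the picks and the clock unchanged. The step keeps running, so at time $t$ we know whether its record covers $t$.
- A *wait* only increases the clock.

A *round* with target $z$ is a sequence of zero or more advances followed by one mark, all with target $z$. If $X$ contains $g(X)$ marks, its potential is

$$\Phi(X,z)=U(x)-\sigma g(X)-\Psi(L(x)-z).$$

### 4.2 Analysis

**Lemma 1** An advance with target $z$ does not decrease $\Phi(\cdot,z)$. Every thread satisfies $U(x)\ge0$ and $L(x)\le(1+4\varepsilon)\omega$, and contains at most $N=\lceil8\ell/(\varepsilon\sigma)\rceil$ advances.

**Proof** The gains and loads added by a step sum to at most $2\sigma$. If the added load is $u$, then $U$ increases by at least $\sum_iu_i(\theta_i+2C\sigma)$, while $\Psi$ increases by at most $\sum_iu_i(\theta_i+Cu_i)$. This proves the first claim and $U\ge0$.

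The total gain in part $i$ is at most $\omega_i/\varepsilon+2\sigma\le2\omega_i/\varepsilon$. Advances that begin with $L_i<(1+\varepsilon)\omega_i$ bring $L_i$ to at most $(1+2\varepsilon)\omega_i$. Every later advance has $\theta_i=P$, because $z_i\le\omega_i$. Each of its picks in part $i$ therefore has gain at least $P$ times its load. These picks add load at most $2\omega_i/(\varepsilon P)=2\varepsilon\omega_i$ in total.

Finally, all gains and loads sum to at most $8\ell/\varepsilon$, and each advance contributes at least $\sigma$. ■

We compare threads with *demands*. A demand is a nonnegative array $y=(y_{i,t})$, indexed by a type $i\in\{0,1,\dots,\ell\}$ and a time $t$. Its mass $|y|$ is the sum of its entries. Its load vector has entries $L_i(y)=\sum_ty_{i,t}$ for $i\ge1$. Type $0$ carries no load, and we set $\theta_0=0$ in every price vector.

Let $b_{i,t}(X)$ be the smallest $\theta_i$ among the records of $X$ that cover $t$, or $P$ if no record covers $t$. The *charge* of $y$ is

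$$B(X,y)=\sum_{i,t}y_{i,t}\,b_{i,t}(X).$$

Extending a thread never increases a charge.

Let $T$ be a feasible set of elements seen by the run, with $f(T)\le\ell$. Order $T$ arbitrarily, and let $W_o$ be the marginal value of $o$ with respect to its predecessors. We say that $\omega$ *fits* $T$ if $\sum_{o\in T\cap E_i}W_o\le\omega_i$ for all $i$. For each $o=e_t\in T\cap E_i$, set $y^T_{i,t}=a_i$ and $y^T_{0,t}=W_o$, and let all other entries be zero. Then $|y^T|\le3\ell$ and $L(y^T)\le\omega$.

**Lemma 2** Suppose that $\omega$ fits $T$ and that $\Phi(X,L(y^T))-B(X,y^T)\ge-\xi$. Then

$$G(x)-c(x)\ge\frac h{1+\varepsilon}\bigl(f(T)-\alpha c(T)-\xi-\varepsilon\ell\bigr).$$

**Proof** Form $\tilde x$ from $x$ by adding, for each mark, the picks that its step makes strictly before its completion time. Each such group has gain less than $\sigma$ on top of a subset of $x$. Thus $G(\tilde x)\le G(x)+\sigma g(X)$. Monotonicity and submodularity give

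$$f(T)\le G(\tilde x)+\sum_{o\in T}\min\{W_o,\,w_o(\tilde x)\}.$$

Consider $o=e_t\in T\cap E_i$.

- Case of $i$ closed in $x$. All such elements together contribute at most $\sum_{i\text{ closed}}\omega_i\le\varepsilon G(x)$.
- Case of $i$ open and $t$ uncovered. Here $W_o\le y^T_{0,t}\,b_{0,t}(X)$.
- Case of $i$ open and $t$ covered. Take a covering record with the smallest $\theta_i$. Its step finished processing $e_t$ without completing, so the test failed at some subset of $\tilde x$. Hence $w_o(\tilde x)\le\alpha c(o)+a_i(b_{i,t}(X)+2C\sigma)$.

The terms $2C\sigma a_i$ sum to at most $4C\sigma\ell\le\varepsilon\ell$. The hypothesis and $\Psi\ge0$ give $\sigma g(X)+B(X,y^T)\le U(x)+\xi$. Therefore

$$f(T)-\alpha c(T)\le(1+\varepsilon)G(x)+U(x)+\xi+\varepsilon\ell.$$

Since $U\ge0$ and $r\le1$, we also have $G-c=(rG+U)/(1+r)\ge h(G+U)$. The two inequalities prove the lemma. ■

## 5 Streaming Algorithm

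It remains to produce a thread that satisfies the hypothesis of Lemma 2. A target that follows the arrivals of $T$ would do so, but guessing the order in which the parts are used already costs $\ell!$ threads.

We guess only the net load of a block of $T$ and handle the inside of the block recursively. A minimax argument then replaces the many threads created inside the block by a few, so the inner guesses do not multiply from one block to the next. The end of a block is also unknown. We deal with it by *probes*, which either serve the block early or reveal a time inside it.

### 5.1 Algorithm description

A call at level $j$ receives a thread $X$ and a target $z$, and starts at time $\tau(X)$. A demand $y$ is *admissible* for the call if it is supported on times at least $\tau(X)$ and $z+L(y)\le\omega$. The *surplus* of an extension $Y$ of $X$ is

$$\Delta(Y,y)=\Phi(Y,z+L(y))-\Phi(X,z)-B(Y,y).$$

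Put $A_j=1/(\gamma\delta_j)$ and $\beta_j=(3+2^{1-j})\varepsilon$. The grid of the call is

$$Q=\{q\in(\delta_j\mathbf Z_{\ge0})^\ell:\ \|q\|_1\le m_j,\ z+q\le\omega\}.$$

For $q\in Q$ and $t\ge\tau(X)$, let $\mathcal Y(t,q)$ be the set of admissible demands $y$ supported on $[\tau(X),t]$ with $|y|\le m_j$ and $q\le L(y)\le q+\delta_j\mathbf 1$. It is a nonempty polytope. On it, define the affine function

$$\begin{aligned}\Lambda_Y(y)={}&\Phi(Y,z+q)+\langle\theta(L(Y)-z-q),\,L(y)-q\rangle\\&-\Phi(X,z)-B(Y,y)+(\beta_{j+1}+C\delta_j)|y|.\end{aligned}$$

By Formula (3), every $y\in\mathcal Y(t,q)$ satisfies

$$0\le\Lambda_Y(y)-\Delta(Y,y)-(\beta_{j+1}+C\delta_j)|y|\le C\delta_jm_j/2.\tag{4}$$

Let $K=N+(R+1)(m_0/m_J)^2$. Let $s$ be the least positive integer for which Formula (2), with $D=(\ell+1)(2sK+1)$, is at most $\delta_J$. Both $K$ and $s$ are polynomially bounded in $\ell/\varepsilon$.

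---

**Algorithm 2** Call$_j(X,z)$

If $j=J$, output every thread obtained from $X$ by one round with target $z$. Otherwise, do the following in parallel.

1. **Candidates.** The thread $X$ is a candidate of depth $0$. For every candidate $Y$ of depth $p<A_j$ and every $q\in Q$, start Call$_{j+1}(Y,z+q)$. Its outputs are candidates of depth $p+1$.
2. **Probes.** For every $q\in Q$, follow all ways of performing $R+1$ successive rounds from $X$ with targets $z+(p/R)q$, for $p=0,\dots,R$. Output the resulting threads. Every finite completion time of a step started here is a *landmark* of the call.
3. **Compression.** At each landmark $t$ and for each $q\in Q$, choose candidates $Y_1,\dots,Y_s$ with clocks at most $t$, repetitions allowed, that maximize
$$\min_{y\in\mathcal Y(t,q)}\ \frac1s\sum_{p=1}^s\Lambda_{Y_p}(y).$$
Output copies of them that have waited until time $t$.

---

Every thread is created at the time shown by its clock. A step or call started at time $t$ processes $e_t$ immediately. Compression at time $t$ takes place after the probes and all nested calls have processed $e_t$, and it uses only the values $b_{i,t'}$ with $t'\le t$. The procedure therefore needs one pass.

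---

**Algorithm 3** Main algorithm

1. Discard each arriving $e$ with $f(\{e\})<\alpha c(e)$. Among the other elements, keep one of largest value, called $e^*$. Let $\mu=f(\{e^*\})$, initially $0$.
2. For every integer power $V$ of two in $[\mu,k\mu/\varepsilon]$ and every choice of $\omega$, maintain a run with $f$ and $c$ multiplied by $\ell/V$. The run executes Call$_0$ on the empty thread with target $0$. Start it when $V$ enters the interval, and delete it when $V$ leaves. Update $\mu$ before passing an element to the runs.
3. At the end, for every level-$0$ candidate of every run, apply pipage rounding to $\bar x_e=\Pr[e\in Z(x)]/(1+4\varepsilon)$. Return the best of these sets, $\{e^*\}$, and $\varnothing$.

---

### 5.2 Analysis

Every thread has at most $K$ records. Indeed, by downward induction, a thread created within a level-$j$ call has at most $(R+1)A_j\cdots A_{J-1}$ marks beyond those of its input. The claim follows from $A_j\le\delta_j^{-2}$ and Lemma 1.

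For a nonzero demand, let $\mathrm{last}(y)$ be the last time in its support. We prove the following statement by downward induction on $j$.

**Property $\mathcal P_j$.** For every level-$j$ call and every admissible $y$ with $|y|=m_j$, there are an output $Y$ and a demand $y'\le y$ such that:

- $|y'|\ge\gamma m_j$ and $\Delta(Y,y')\ge-\beta_j|y'|$;
- $\tau(Y)\le\mathrm{last}(y)$, and $y-y'$ is supported on times at least $\tau(Y)$.

**Lemma 3** Let $j<J$ and assume $\mathcal P_{j+1}$. Let $t\ge\tau(X)$, and let $y$ be admissible for a level-$j$ call, supported on $[\tau(X),t]$, with $|y|\le m_j$. Then some candidate $Y$ satisfies $\tau(Y)\le t$ and

$$\Delta(Y,y)\ge-(\beta_{j+1}+C\delta_j)|y|-P\delta_jm_j.$$

**Proof** We construct candidates $Y_p$ and demands $v_p\le y$ such that $\tau(Y_p)\le t$ and $y-v_p$ is supported on times at least $\tau(Y_p)$. Start with $Y_0=X$ and $v_0=0$.

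Suppose that $|y-v_p|\ge m_{j+1}$. Round $L(v_p)$ down to a vector $q\in Q$. The earliest $m_{j+1}$ units of mass of $y-v_p$ are admissible for Call$_{j+1}(Y_p,z+q)$. Property $\mathcal P_{j+1}$ gives an output $Y_{p+1}$ and a demand $y'$. Set $v_{p+1}=v_p+y'$, which preserves both conditions. Each iteration removes mass at least $\gamma m_{j+1}$, so there are at most $A_j$ iterations, and all the required calls exist.

To account for the rounding, put

$$\zeta=L(v_p)-q,\qquad H(d)=\Psi(d+\zeta)-\Psi(d),\qquad d_p=L(Y_p)-z-L(v_p).$$

Then

$$\begin{aligned}\Phi(Y_p,z+L(v_p))&=\Phi(Y_p,z+q)+H(d_p),\\ \Phi(Y_{p+1},z+L(v_{p+1}))&=\Phi(Y_{p+1},z+q+L(y'))+H(d_{p+1}).\end{aligned}$$

The partial derivatives of $H$ lie in $[0,C\delta_j]$, and $d_{p+1}\ge d_p-L(y')$. Hence $H(d_{p+1})-H(d_p)\ge-C\delta_j|y'|$, and

$$\Phi(Y_{p+1},z+L(v_{p+1}))-\Phi(Y_p,z+L(v_p))\ge B(Y_{p+1},y')-(\beta_{j+1}+C\delta_j)|y'|.$$

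Let $Y$ be the last candidate. Sum these inequalities, using $B(Y_{p+1},y')\ge B(Y,y')$. The remaining demand has mass below $m_{j+1}=\delta_jm_j$, so its charge is at most $P\delta_jm_j$. Adding its load to the target cannot decrease $\Phi$. ■

**Lemma 4** Property $\mathcal P_j$ holds for $1\le j\le J$.

**Proof** First let $j=J$. Advance while the completion time is at most $\mathrm{last}(y)$, and then mark. The records of this round cover $[\tau(X),\mathrm{last}(y)]$. Prices do not decrease during a round, so $B(Y,y)\le\langle\theta,L(y)\rangle$ for the final prices $\theta$. Lemma 1 and Formula (3) give

$$\Delta(Y,y)\ge-\sigma-Cm_J^2/2\ge-2\varepsilon m_J.$$

Thus $y'=y$ works.

Now let $j<J$ and assume $\mathcal P_{j+1}$. Let $t_0$ be the first time by which $y$ has accumulated mass at least $\gamma m_j$, and let $t_1=\mathrm{last}(y)$. Round $L(y)$ down to $q\in Q$, and follow one probe for $q$. In each round, advance while the completion time is below $t_0$. If the next completion time exceeds $t_1$, mark and begin the next round. Otherwise, stop at that landmark.

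• **Case of all $R+1$ rounds being finished.** The resulting output $Y$ has clock at most $t_0$, and each of its $R+1$ new marks covers $[t_0,t_1]$. Let $\theta^*$ be the coordinatewise minimum of their prices. The mass before $t_0$ is less than $\gamma m_j$, so

$$B(Y,y)\le\langle\theta^*,L(y)\rangle+P\gamma m_j.$$

Between consecutive rounds, the target increases by $q/R$. By Formula (3) and $q\le\omega$, this raises the potential by at least $\langle\theta^*,q\rangle/R-Cm_j/(2R^2)$. After the last round, moving the target from $z+q$ to $z+L(y)$ raises it by at least $\langle\theta^*,L(y)-q\rangle-C\delta_jm_j/2$. Advances do not lower the potential, and each mark lowers it by $\sigma$. Therefore

$$\Delta(Y,y)\ge-\Bigl(P\gamma+\frac C{2R}+\frac{C\delta_j}2\Bigr)m_j-(R+1)\sigma\ge-3\varepsilon m_j.$$

Again $y'=y$ works.

• **Case of a landmark $t\in[t_0,t_1]$.** Let $y'$ be the restriction of $y$ to times at most $t$, so that $|y'|\ge\gamma m_j$. Round $L(y')$ down to $q'\in Q$, and write $\mathcal Y=\mathcal Y(t,q')$. Then $y'\in\mathcal Y$.

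By Lemma 3 and Formula (4), every $v\in\mathcal Y$ has a candidate $Y$ with clock at most $t$ and $\Lambda_Y(v)\ge-P\delta_jm_j$. There are finitely many candidates, and the functions $\Lambda_Y$ are affine. The minimax theorem therefore gives one distribution on these candidates with

$$\mathbf E\,\Lambda_Y(v)\ge-P\delta_jm_j\qquad\text{for all }v\in\mathcal Y.$$

Draw $Y_1,\dots,Y_s$ independently from this distribution. Apart from a term common to all candidates, the coefficient of $v_{i,t'}$ in $\Lambda_Y(v)$ is

$$\theta_i(L(Y)-z-q')-b_{i,t'}(Y)\in[-P,P].$$

The records of any $s$ threads cut time into at most $2sK+1$ intervals. These coefficients, viewed as functions of $Y$, thus have at most $D$ restrictions to any $s$ threads. By Formula (2), the expected maximum error of their sample means is at most $\delta_J\le\delta_j$. The sample mean of the constant term of $\Lambda_Y$ is unbiased. Since $|v|\le m_j$,

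$$\mathbf E\min_{v\in\mathcal Y}\frac1s\sum_p\Lambda_{Y_p}(v)\ge-(P+1)\delta_jm_j.$$

The tuple chosen by the algorithm does at least as well. Hence some output $Y$ with clock $t$ has $\Lambda_Y(y')\ge-(P+1)\delta_jm_j$. Formula (4) gives

$$\Delta(Y,y')\ge-(\beta_{j+1}+C\delta_j)|y'|-(P+1+C/2)\delta_jm_j\ge-\Bigl(\beta_{j+1}+\frac{C\delta_j}\gamma\Bigr)|y'|.$$

The last inequality uses $m_j\le|y'|/\gamma$ and $C\gamma+P+1+C/2\le C$. Finally, $C\delta_j/\gamma=\varepsilon2^{-j}=\beta_j-\beta_{j+1}$. ■

**Lemma 5** Algorithm 3 uses $2^{O(\ell/\varepsilon^{15})}k\log(2k)$ words.

**Proof** For positive integers $a$ and $b$, the inequality $\ln(1+u)\le\sqrt u$ gives

$$\ln\binom{a+b}a\le a\ln(1+b/a)+b\ln(1+a/b)\le2\sqrt{ab}.$$

A level-$j$ grid therefore satisfies $\ln|Q|\le2\sqrt{\ell m_j/\delta_j}$. Define

$$\kappa_j=2\sqrt{\ell m_j/\delta_j}+(R+2)\ln\bigl(s(N+2)\bigr),$$

which is nonincreasing in $j$.

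By Lemma 1, a level-$j$ call itself starts at most $|Q|(N+2)^{R+1}\le\mathrm e^{\kappa_j}$ steps over the whole stream. Each of them accounts for at most one direct output and one landmark. The call thus has at most $|Q|(N+2)^{R+1}(1+s|Q|)\le\mathrm e^{2\kappa_j}$ outputs, however many candidates it has. The number of calls that it starts is consequently at most

$$|Q|\sum_{p<A_j}\bigl(|Q|\,\mathrm e^{2\kappa_{j+1}}\bigr)^p\le\mathrm e^{3A_j\kappa_j}.$$

We have $A_j=\varepsilon^{-10}2^j$, $m_j\le3\ell\cdot16^{-j}$ and $2^J=O(\ell^{1/4})$. Hence

$$\sum_{j<J}A_j\kappa_j=O\Bigl(\varepsilon^{-13.5}\,\ell\sum_j2^{-j/2}+\varepsilon^{-14}\ell^{1/4}\log(\ell/\varepsilon)\Bigr)=O(\ell/\varepsilon^{15}).$$

A run therefore creates $2^{O(\ell/\varepsilon^{15})}$ calls, steps and threads. Each step or thread holds $O(k/\eta)$ picks and at most $K$ records.

Compression can examine the tuples one at a time. After merging times with equal coefficients, each tuple requires a linear program in at most $D$ variables. The values of $G$, $w_e$ and $F$ are computed by enumerating subsets of stored picks, in linear space. Finally, there are at most $4^\ell$ vectors $\omega$ and $O(\log(k/\varepsilon))$ live values of $V$. ■

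**Theorem 1** Let $r\in(0,1]$ and $\varepsilon\in(0,1)$. Let $f$ be nonnegative, monotone and submodular, and let $c$ be nonnegative and modular. For a partition matroid with $\ell$ parts and quotas summing to $k$, there is a deterministic one-pass algorithm that uses $2^{O(\ell/\varepsilon^{15})}k\log(2k)$ words and returns a feasible set $S$ with

$$f(S)-c(S)\ge\Bigl(\frac r{1+r}-\varepsilon\Bigr)f(T)-r\,c(T)\qquad\text{for every feasible }T.$$

In particular, $r=2/3$ gives $f(S)-c(S)\ge(2/5-\varepsilon)f(O)-\frac23c(O)$.

**Proof** We show that Algorithm 3, with an integer $1/\varepsilon\ge40$, achieves

$$f(S)-c(S)\ge h\bigl((1-39\varepsilon)f(T)-\alpha c(T)\bigr).\tag{5}$$

Since $h\alpha=r$, rescaling $\varepsilon$ and applying Lemma 5 then proves the theorem.

Removing a discarded element from $T$ does not decrease the right side of Formula (5), so assume that $T$ has none. We may also assume $f(T)>0$. If $f(T)\le\mu$ at the end of the stream, then $f(\{e^*\})-c(e^*)\ge h\mu\ge hf(T)$.

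Otherwise, take the power of two $V\in[f(T),2f(T))$. Since $\mu<V<2k\mu$, its runs are alive at the end. Every retained element that arrived before they started has value below $\varepsilon V/k$. Removing those elements from $T$ leaves a set $T'$ with $f(T')\ge f(T)-\varepsilon V$.

After scaling, $f(T')\le\ell$. The vector $\omega_i=1+\lfloor\sum_{o\in T'\cap E_i}W_o\rfloor$ fits $T'$ and has sum at most $2\ell$. In the corresponding run, apply Lemma 3 with $j=0$ and $y=y^{T'}$, which Lemma 4 permits. The empty thread has potential zero at target $0$. Some candidate therefore satisfies the hypothesis of Lemma 2 with

$$\xi=3\ell(\beta_1+C\delta_0+P\delta_0)\le15\varepsilon\ell.$$

By Lemma 1, its vector $\bar x$ respects the quotas. Concavity of $F$ along rays shows that the rounded set has objective value at least $(G(x)-c(x))/(1+4\varepsilon)$. In the original scale,

$$f(S)-c(S)\ge\frac{h\,\bigl(f(T)-\alpha c(T)-17\varepsilon V\bigr)}{(1+\varepsilon)(1+4\varepsilon)}.$$

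Here $17\varepsilon V\le34\varepsilon f(T)$. The numerator is at most $hf(T)$, so the division loses at most $5\varepsilon hf(T)$. This proves Formula (5). ■

**Remark 1** For fixed $\ell$ and $\varepsilon$, the algorithm needs $\mathrm{poly}(k)$ arithmetic operations and evaluations of $F$ per element. Exact evaluation through the value oracle takes exponential time, but sampling suffices.

Replace each $w_e$ by an estimate in $[0,\ell]$, and replace $G$ by the sum of the estimated gains. Lemmas 1, 3, 4 and 5 hold unchanged. If every estimate has error at most $\varepsilon/k\le\varepsilon a_i$, then each gain has error at most $\varepsilon$ times its load, and Lemma 2 loses a further $O(\varepsilon\ell)$. By Hoeffding's inequality, $\mathrm{poly}(k)\log(2t)$ samples per estimate at time $t$ make all estimates this accurate with probability $1-\varepsilon$. With randomized pipage rounding, the guarantee of Theorem 1 then holds in expectation and in polynomial time.

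## 6 Lower Bounds

We use the element-store model of Ref. [15]. An algorithm holds at most $M$ elements, queries only sets of held elements and the current element, and outputs held elements. It may be randomized, with guarantees in expectation. Its running time and other memory are unrestricted. Auxiliary notation in this section is local.

### 6.1 Instance description

The *triangular instance* has stages $u=p,p-1,\dots,1$, arriving in this order. Each stage is a part with $N$ elements and quota one.

Take a product space $\Omega_p$, scaled to total measure $p$, with one independent bit per element. A bit of stage $u$ equals one with probability $1/u$. An element of stage $u$ covers the points of $\Omega_u$ at which its bit is one. A uniformly random element of the stage is *hidden*. If it covers $H_u$, we set $\Omega_{u-1}=\Omega_u\setminus H_u$.

Let $f_0(S)$ be the measure covered by $S$. Every element has value $1$, and the hidden elements together have value $p$. Nothing observed before stage $u$ ends depends on which of its elements is hidden. That element is therefore kept with probability at most $M/N$.

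If $S$ has no hidden element and has $x_u$ elements of stage $u$, then summing over the sets $H_v$ gives

$$f_0(S)=\sum_{v=1}^p\Bigl(1-\prod_{u\ge v}(1-1/u)^{x_u}\Bigr).\tag{6}$$

Suppose also that $S$ is feasible, and let $D$ be the set of its unused stages. For $v\ge2$, the product in Formula (6) equals

$$\frac{v-1}p\prod_{u\in D,\,u\ge v}\frac u{u-1}\ \ge\ \frac{v-1}p\Bigl(1+\sum_{u\in D,\,u\ge v}\frac1{u-1}\Bigr).$$

Summing over $v$ yields

$$f_0(S)\le\frac{p+1}2-\sum_{u\in D,\,u\ge2}\frac u{2p}\le\frac{p+1}2-\frac{|D|^2-1}{4p}.\tag{7}$$

### 6.2 Analysis

The first bound shows that the coefficient in Theorem 1 cannot be raised. Its case $r\ge1$ is known [13, 15].

**Theorem 2** Let $r>0$ and $\rho>\min\{r/(1+r),1/2\}$. For some constant $k=\ell$ depending on $r$ and $\rho$, every one-pass $(\rho,r)$-approximation in the element-store model holds $\Omega(n)$ elements.

**Proof** Use the triangular instance. Hidden elements add at most $pM/N$ to the expected value of the output.

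• Case of $r\ge1$. With zero costs, Formula (7) gives $\rho\le1/2+1/(2p)+M/N$.

• Case of $r<1$. Give the elements of stage $u$ the cost $c_u=(u/p)^r/(1+r)<1$. The hidden set $O$ is optimal. To see this, spread each element's cost uniformly over the points that it covers. A covered point of $H_v$ is then charged at rate at least $c_v$, so no set has objective value above $\sum_v(1-c_v)$. As $p\to\infty$, we have $c(O)=(1/(1+r)^2+o(1))p$.

Put $g_v=((v-2)^+/p)^r$. Bound the terms $v\le2$ of Formula (6) by $1$. For the others, use the tangent inequality

$$1-\mathrm e^{-\Lambda}\le1-g_v+g_v\ln g_v+g_v\Lambda,\qquad \Lambda=\sum_{u\ge v}x_u\ln\frac u{u-1}.$$

The resulting coefficient of $x_u$, for $u\ge2$, is

$$\ln\frac u{u-1}\sum_{v\le u}g_v\le\frac1{u-1}\int_0^{u-1}(t/p)^r\,\mathrm dt\le c_u.$$

With the convention $0\ln0=0$, a set without hidden elements therefore has objective value at most

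$$\sum_v(1-g_v+g_v\ln g_v)=\Bigl(\frac{r^2}{(1+r)^2}+o(1)\Bigr)p.$$

Formula (1) now gives $\rho\le r/(1+r)+o(1)+M/N$.

In both cases, a sufficiently large fixed $p$ forces $M=\Omega(N)=\Omega(n)$. ■

**Theorem 3** There is a constant $\varepsilon_0>0$ such that every one-pass algorithm in the element-store model with ratio $1/2-\varepsilon_0$ holds $2^{\Omega(\ell)}$ elements, even when $c=0$ and all quotas are one.

**Proof** Put $\lambda=16$, $\pi=1/(4\lambda^3)$ and $q=6/\pi$. After padding with worthless parts, we may assume $\ell=qm$.

Choose a code $\mathcal W\subseteq[q]^m$ of size $N\ge2^{\pi m}$ in which distinct words agree in at most $\pi m$ places. A greedy choice suffices: with $g=\lceil\pi m\rceil$, each chosen word excludes at most a fraction $\binom mgq^{-g}\le2^{-g}$ of all words.

*First phase.* Index the parts by $(i,a)\in[m]\times[q]$, and give them disjoint spaces $\Omega_{i,a}$ of measure $\lambda$. For each $i\in[m]$ and $w\in\mathcal W$, an element $(i,w)$ arrives in part $(i,w_i)$. It has a set $A_{i,w}\subseteq\Omega_{i,w_i}$ of measure $1$. Within a part these sets are independent events, so any two meet in measure $1/\lambda$.

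Let $K_w=\bigcup_i(\Omega_{i,w_i}\setminus A_{i,w})$. For $I\subseteq\mathcal W$, define

$$\varphi(S,I)=\operatorname{meas}\Bigl(\bigcup_{(i,w)\in S}A_{i,w}\ \cup\bigcup_{w\in I}K_w\Bigr)-\Bigl(\lambda-1-\frac1\lambda\Bigr)m|I|,$$

$$f_1(S)=\min\Bigl\{m,\ \min_{|I|\le2\lambda}\varphi(S,I)\Bigr\}.$$

Each $K_w$ has measure $(\lambda-1)m$, and two of them meet in measure at most $\pi\lambda m$. Hence

$$\varphi(\varnothing,I)\ge\frac{m|I|}\lambda-\frac{\pi\lambda m|I|^2}2\ge\frac{m|I|}{2\lambda}\qquad\text{for }|I|\le4\lambda.\tag{8}$$

Thus $f_1$ is monotone, $f_1(\varnothing)=0$, and singletons have value at most $1$.

We check submodularity for two sets $S$ and $S'$. If either has value $m$, monotonicity suffices. Otherwise, take minimizers $I$ and $I'$. The function $\varphi$ is jointly submodular, so

$$f_1(S)+f_1(S')\ge\varphi(S\cup S',I\cup I')+\varphi(S\cap S',I\cap I')\ge f_1(S\cup S')+f_1(S\cap S').$$

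If $|I\cup I'|>2\lambda$, the last inequality holds because Formula (8) makes the first term at least $m$.

Every bundle $B_w=\{(i,w):i\in[m]\}$ has value $m$. Indeed, $A_{i,w}$ misses $K_w$, and it meets $K_{w'}$ only if $w'_i=w_i$. For $|I|\le2\lambda$, this gives $\varphi(B_w,I)\ge\varphi(\varnothing,I)+m-\pi m|I|\ge m$.

*Second phase.* Choose $w\in\mathcal W$ uniformly, and call the elements of $B_w$ hidden as well. Present a triangular instance with $p=(q-1)m$ stages of $N$ elements each, placing one stage in each part $(i,a)$ with $a\ne w_i$. Let $f=f_1+8qf_0$, where each summand depends only on its own phase. All hidden elements together form a feasible set of value $v^*=m+8qp\le8q^2m$.

Let $S$ be feasible and contain no hidden element. Let $d$ count its first-phase elements outside the parts $(i,w_i)$. Each of its other first-phase elements covers measure $1/\lambda$ outside $K_w$. Taking $I=\{w\}$ gives $f_1(S)\le2m/\lambda+d$. At least $d$ stages are unused, so Formula (7) yields

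$$f(S)\le\frac m8+d+4qp-\frac{2d^2}m+O(1)\le\frac{v^*}2-\frac m4+O(1).$$

The first phase is independent of $w$, so at most $M/N$ elements of $B_w$ survive it in expectation. All hidden elements therefore add at most $(1+8qp)M/N$ to the expected output value. For $\varepsilon_0=1/(64q^2)$ we have $\varepsilon_0v^*\le m/8$. Ratio $1/2-\varepsilon_0$ thus forces $M=\Omega(N)=2^{\Omega(\ell)}$. ■

## 7 Conclusion

For a monotone submodular revenue, a nonnegative modular cost and a partition matroid, one pass attains the pair $(r/(1+r)-\varepsilon,\,r)$ for every $r\in(0,1]$. For fixed $\varepsilon$, the memory is near-linear in the rank and single-exponential in the number of parts. In the element-store model, the coefficient is optimal for memory sublinear in the stream length, and the exponential dependence is necessary for coefficients close to $1/2$.

Two questions remain. Theorem 3 does not show that the pair $(2/5-\varepsilon,2/3)$ itself needs memory $2^{\Omega(\ell)}$, although Ref. [5] rules out near-linear memory for it when $\ell$ is unbounded. We also do not know whether memory $2^{O(k)}$ suffices for general matroids.
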